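# Heavy Tails in Distributed Particle Filters: The Exact Trade-off between Degree, Accuracy and Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under standard mixing conditions, the error of the bootstrap particle filter has Gaussian tails, uniformly in time. Distributed particle filters restrict each particle to a few neighbors, and it has been unknown how much of this guarantee a given number of neighbors can preserve. We determine the trade-off for $\alpha$-sequential Monte Carlo with doubly stochastic interactions. To each model and each degree $d$ we associate a tail-index $\kappa$: the order at which the Rényi information rate of the observations equals $\log d$. Suppose $1<\kappa<\infty$. We first show that every filter with $N$ particles and degree $d$ makes an error larger than $N^{-a}$, $0<a<1/2$, at some time with probability at least $N^{-((1-a)\kappa-1)_+-o(1)}$. This holds although all likelihoods are bounded, and even if the network is rewired adaptively. We then show that one fixed network attains this bound for all models. The optimal time-uniform $L^q$ error therefore has exponent $\min\{1/2,(\kappa-1)/\max(q,\kappa)\}$. Finally, we locate the degree at which exponential concentration becomes possible, and show that tori with a bounded load per node do not attain it when the observations are informative.

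## 1 Introduction

Particle filters (Gordon et al., 1993) are a standard tool for inference in hidden Markov models. Their main guarantee is that errors do not accumulate. If the model is mixing, the bootstrap filter with $N$ particles errs by more than $\varepsilon$ with probability at most $Ce^{-cN\varepsilon^2}$, with constants that do not depend on time (Del Moral, 2004; Del Moral and Rio, 2011). The guarantee relies on resampling, in which all particles interact. This step is the main obstacle to a parallel implementation.

Several filters limit the interaction, including the local exchange method of Bolić et al. (2005). Whiteley et al. (2016) introduced a common framework, $\alpha$SMC, in which a stochastic matrix specifies which particles communicate. They proved time-uniform bounds when the effective sample size stays proportional to $N$. Their algorithms enforce this condition by adding interactions, with no prior bound on the degree.

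Much less is known when the degree is bounded. Míguez and Vázquez (2016) proved uniform convergence under a moment hypothesis on the largest weight, which they supported numerically. Heine and Whiteley (2017) pointed out that this hypothesis was unverified, and showed that local exchange need not converge uniformly at the Monte Carlo rate. Heine et al. (2020) obtained the rate $\sqrt{\log m/m}$ on $m$ processors, using $\log_2 m$ rounds of communication per observation. The closest result is due to Sen and Thiery (2019). They proved a time-uniform mean squared error $O(1/N)$ when the second singular value of the interaction matrix is below the ratio of the smallest to the largest likelihood. This condition requires a degree at least as large as the inverse square of that ratio.

These works leave a basic question open: *what accuracy and what confidence can be achieved, uniformly in time, when each particle passes its weight to at most $d$ particles?* Our contributions are the following.

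- **A lower bound for all networks.** Theorem 2 shows that a degree constraint gives the error a polynomial tail, with an explicit index $\kappa$. A heavy particle can divide its weight by at most $d$ per step, while the likelihood multiplies it by a random factor. The proof turns this observation into an exponential supermartingale, which allows the network to depend on the whole past.
- **A matching upper bound on a fixed network.** Theorem 3 gives a time-uniform inequality of Fuk–Nagaev type on tree-like expanders, at every order below $\kappa$. Any fixed spectral gap suffices. Corollary 4 deduces the optimal exponents of the deviation probabilities and of all $L^q$ errors. Every rate exponent in $(0,1/2)$ can occur.
- **The threshold for exponential concentration.** Theorem 5 identifies the critical degree above which the guarantee of the bootstrap filter can be recovered.
- **Consequences.** We show that tori have polynomial failure probabilities (Proposition 6), and that a median of disconnected filters restores high confidence (Corollary 7). When $\kappa>1$, the weight hypothesis of Míguez and Vázquez can be met exactly when $\kappa>4$ (Corollary 8).

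Defining a tail-index through the growth of moments of a random product goes back to Kesten (1973). Gürbüzbalaban et al. (2022) use this device for recursions that combine network averaging with multiplicative noise. For independent hidden states on an infinite tree, our equation for $\kappa$ is the moment condition for multiplicative cascades (Kahane and Peyrière, 1976; Guivarc'h, 1990). Those results do not cover a particle filter, whose population is finite and self-normalized, whose multipliers depend on the weights through resampling, and whose running time is unbounded.

## 2 Distributed Particle Filters and Preliminaries

**The filtering problem.** Let $(X_t)_{t\ge0}$ be a Markov chain on a standard Borel space, with initial law $\pi_0$ and kernels $K_t$. As in the particle filtering works above, the observation sequence is fixed. It enters through positive likelihood functions $g_t$. The prediction filter is
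$$\pi_{t+1}(\varphi)=\pi_t(g_tK_{t+1}\varphi)/\pi_t(g_t).$$
Rescaling $g_t$ changes neither the filter nor the algorithm, so we take $\pi_t(g_t)=1$. We assume throughout:

- **(A1)** For some $b>1$ and all $t,x,x'$, we have $g_t(x)\le b\,g_t(x')$ and $K_t(x,\cdot)\le b\,K_t(x',\cdot)$.
- **(A2)** For some $\sigma>0$, there are sets $A_t$ with $\sigma\le\pi_t(A_t)\le1-\sigma$ for all $t$.

Condition (A1) is the usual mixing assumption in this literature. Condition (A2) excludes filters that are nearly point masses, and is used only for lower bounds.

**The $\alpha$SMC algorithm.** At time $t$, the algorithm holds a probability vector $p_t\in\mathbb R^N$ and sampling laws $\mu_t^1,\dots,\mu_t^N$. Initially $p_0^i=1/N$ and $\mu_0^i=\pi_0$. It draws particles $\zeta_t^i\sim\mu_t^i$ independently and reports $\hat\pi_t=\sum_ip_t^i\delta_{\zeta_t^i}$. It then chooses a doubly stochastic matrix $\alpha_t$ and sets
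$$x_t^j=\frac{p_t^jg_t(\zeta_t^j)}{\hat\pi_t(g_t)},\qquad p_{t+1}=\alpha_tx_t,\qquad \mu_{t+1}^i=\frac1{p_{t+1}^i}\sum_j\alpha_t^{ij}x_t^jK_{t+1}(\zeta_t^j,\cdot).\tag{1}$$
The normalizer cancels in $\mu_{t+1}^i$, so it is needed only when an estimate is read out.

A *filter of degree $d\ge2$* is any such algorithm in which every column of every $\alpha_t$ has at most $d$ nonzero entries. The choice of $\alpha_t$ may be randomized, and may depend on the model and on all particles up to time $t$. The bootstrap filter has $\alpha_t=J:=N^{-1}\mathbf 1\mathbf 1^T$.

We measure confidence and accuracy by
$$\mathcal P_N(\varepsilon)=\sup_{n,\varphi}\mathbb P\big(|\hat\pi_n(\varphi)-\pi_n(\varphi)|>\varepsilon\big),\qquad \mathcal E_N(q)=\sup_{n,\varphi}\big(\mathbb E|\hat\pi_n(\varphi)-\pi_n(\varphi)|^q\big)^{1/q},$$
where $\varphi$ ranges over measurable functions with values in $[0,1]$. Constants $c,C>0$ may change between lines. They never depend on $N$, $\varepsilon$ or time.

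**The tail-index.** For $s\ge1$, let
$$M_{n,k}(s)=\mathbb E_{X_n\sim\pi_n}\prod_{t=n}^{n+k-1}g_t(X_t)^s,\qquad h(s)=\lim_{k\to\infty}\Big(\sup_nM_{n,k}(s)\Big)^{1/k}.$$
For $s>1$, let $R(s)=\log h(s)/(s-1)$. The quantity $\log M_{n,k}(s)/(s-1)$ is the Rényi divergence of order $s$ between the posterior and the predictive law of a block of $k$ states. Thus $R(s)$ is the information rate in the most informative stretches of the data. We define
$$\kappa=\sup\{s>1:R(s)<\log d\},\qquad\sup\emptyset:=1.$$

**Lemma 1.** *The limit $h(s)$ exists, and $R$ is continuous and nondecreasing. If $1<\kappa<\infty$, then $\kappa$ is the unique solution of $R(\kappa)=\log d$.*

## 3 Sparse Interaction and Heavy Tails

**3.1 General networks.** At a fixed time $n$, every weight is at most $b^n/N$, so the error has Gaussian tails as $N\to\infty$. Our first result shows that this can fail uniformly in time.

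**Theorem 2.** *Let $s>1$ satisfy $R(s)>\log d$. There are $c,\varepsilon_0>0$, depending only on the model, $d$ and $s$, such that every filter of degree $d$ with $N\ge2$ particles satisfies*
$$\mathcal P_N(\varepsilon)\ge\frac c{\log N}\min\big\{1,\;N(N\varepsilon)^{-s}\big\}\qquad\text{for all }0<\varepsilon\le\varepsilon_0.$$

The proof needs a window of only $O(\log N)$ observations. If $R(s)>\log d$ for all $s>1$, the theorem excludes every polynomial rate of convergence.

**3.2 Tree-like expanders.** A *tree-like expander of degree $d$* is a family of doubly stochastic $N\times N$ matrices $\alpha$, with $N\to\infty$ and entries in $\{0,1/d\}$, that has two properties:

- **(N1)** $\|\alpha^k-J\|_{2\to2}\le C_0\lambda^k$ for all $k$, where $C_0$ and $\lambda<1$ do not depend on $N$.
- **(N2)** For each $k$ and all large $N$, every entry of $\alpha^k$ is at most $d^{-k}$.

Condition (N2) says that there is at most one directed path of length $k$ from one index to another. Appendix A constructs such a family for every $d\ge2$, using non-backtracking walks. The construction does not depend on the model.

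**Theorem 3.** *Let $\alpha_t\equiv\alpha$ belong to a tree-like expander of degree $d$, and let $s>1$ satisfy $R(s)<\log d$. Then*
$$\sup_n\mathbb E\|p_n\|_s^s\le CN^{1-s},\tag{2}$$
*and for all $\varepsilon>0$,*
$$\mathcal P_N(\varepsilon)\le Ce^{-cN\varepsilon^2}+CN(N\varepsilon)^{-s}.\tag{3}$$

The bound (3) has the form that Fuk and Nagaev (1971) obtained for averages of independent variables with $s$ moments. The proof has three parts:

1. Over a bounded number of steps, the unnormalized weights contract in $\ell^s$ in expectation.
2. Normalization can undo this contraction when a few particles hold most of the mass. A truncated Lyapunov function shows that the filter leaves such states.
3. For $s>2$, a concentration argument controls the excess of $\|p_n\|_2$ over $CN^{-1/2}$ by the largest weight.

## 4 Consequences of the Tail-Index

**4.1 Optimal accuracy and confidence.** Theorems 2 and 3 meet at $s=\kappa$.

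**Corollary 4.** *Suppose $1<\kappa<\infty$. On a tree-like expander of degree $d$, the following hold.*

*(i) If $\varepsilon_N\to0$ and $\varepsilon_N=N^{-a+o(1)}$ with $0\le a<1/2$, then*
$$\mathcal P_N(\varepsilon_N)=N^{-((1-a)\kappa-1)_++o(1)}.$$

*(ii) For every $q\ge1$,*
$$\mathcal E_N(q)=N^{-r(q)+o(1)},\qquad r(q)=\min\Big\{\frac12,\;\frac{\kappa-1}{\max(q,\kappa)}\Big\}.$$

*For every sequence of filters of degree $d$, both statements hold with "$\ge$" in place of "$=$".*

Adaptive rewiring therefore improves none of these exponents. The corollary also shows that mean squared error can be misleading. When $2<\kappa<\infty$, the $L^2$ error has the usual order $N^{-1/2}$. Yet the failure probability is polynomial, and the $L^q$ rate deteriorates for $q>2(\kappa-1)$.

**4.2 Comparison with the centralized filter.** Define
$$R_\infty=\lim_{k\to\infty}\frac1k\sup_n\sum_{t=n}^{n+k-1}\log\|g_t\|_\infty.$$
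The limit exists by subadditivity. For the converse below, we need near-maximal likelihood values to have non-vanishing probability:

- **(A3)** For each $\eta>0$, $\inf_t\pi_t\big(g_t\ge(1-\eta)\|g_t\|_\infty\big)>0$.

This holds, for example, on a finite state space whose initial and transition probabilities are bounded below.

For $N$ divisible by $d$, define the *sorted filter* as follows. Sort the entries of $x_t$ in decreasing order and deal them cyclically into $N/d$ groups. Set $\alpha_t^{ij}=1/d$ when $i$ and $j$ share a group, and $\alpha_t^{ij}=0$ otherwise. This is a fixed-degree variant of the greedy pairing of Whiteley et al. (2016). It sorts scalar weights globally, but moves particles only within groups.

**Theorem 5.** *(i) If $\log d>R_\infty$, the sorted filter satisfies $\mathcal P_N(\varepsilon)\le Ce^{-cN\varepsilon^2}$ for all $\varepsilon>0$.*

*(ii) If $\log d<R_\infty$ and (A3) holds, there is $\varepsilon_0>0$ such that every filter of degree $d$ with $N\ge2$ satisfies $\mathcal P_N(\varepsilon_0)\ge N^{-C}$.*

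**4.3 Comparison with tori.** A large degree alone does not give exponential concentration. Place $m_0$ particles at each node of a $D$-dimensional discrete torus. Take $\alpha=P\otimes m_0^{-1}\mathbf 1\mathbf 1^T$, where $P$ is the simple random walk, possibly lazy.

**Proposition 6.** *Suppose $\inf_t\pi_t(g_t\ge1+4\eta)>0$ for some $\eta\in(0,1/4]$. For any fixed $D$ and $m_0$, and all large side lengths, this filter satisfies $\mathcal P_N(\eta/b)\ge N^{-C}$.*

**4.4 Comparison with disconnected filters.** Theorem 2 concerns the weighted empirical measure. If only one expectation is wanted, the classical median-of-means construction (see Bubeck et al., 2013) improves the confidence.

**Corollary 7.** *Under the assumptions of Theorem 3, let $\delta\in(0,1)$. Run $\lceil8\log(1/\delta)\rceil$ independent filters with $N'$ particles each. For every $n$ and $\varphi$, the median of their estimates is within $C(N')^{-\min\{1/2,\,1-1/s\}}$ of $\pi_n(\varphi)$ with probability at least $1-\delta$. The constant does not depend on $\delta$.*

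**4.5 The hypothesis on the largest weight.** We use the formulation of Heine and Whiteley (2017, Eq. (3)), with one particle per node. The hypothesis of Míguez and Vázquez then reads
$$\sup_N\sup_nN^{q-\beta}\,\mathbb E\|p_n\|_\infty^q<\infty\qquad\text{for some }q\ge4\text{ and }\beta\in[0,1).\tag{4}$$

**Corollary 8.** *If $\kappa>4$, every tree-like expander of degree $d$ satisfies (4). If $1<\kappa\le4$, no sequence of filters of degree $d$ with $N\to\infty$ satisfies it.*

## 5 A Numerical Example

Let the hidden states be independent. Let $g_t$ equal $11/2$ with probability $1/10$, and $1/2$ otherwise. Then $h(s)=0.1\cdot5.5^s+0.9\cdot0.5^s$ and $R_\infty=\log5.5$. Solving $h(\kappa)=d^{\kappa-1}$ gives the following rounded values.

| Degree $d$ | $\kappa$ | $L^1$ exponent | $L^2$ exponent | Failure exponent $\kappa-1$ |
|---|---|---|---|---|
| 2 | 1.10 | 0.09 | 0.05 | 0.10 |
| 3 | 1.80 | 0.44 | 0.40 | 0.80 |
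| 4 | 2.85 | 1/2 | 1/2 | 1.85 |
| 5 | 7.27 | 1/2 | 1/2 | 6.27 |
| 6 | $\infty$ | 1/2 | 1/2 | exponential decay (sorted filter) |

In this example, the condition of Sen and Thiery (2019) is $\|\alpha-J\|_{2\to2}<1/11$. Every matrix of degree $d$ satisfies $\|\alpha-J\|_{2\to2}^2\ge\|(\alpha-J)e_1\|_2^2\ge1/d-1/N$. Their condition therefore needs $d\ge121$ for large $N$. The smallest degree that achieves the same $L^2$ rate is $4$.

## 6 Conclusion

One tail-index determines the optimal time-uniform accuracy and confidence of a particle filter with bounded degree. When $1<\kappa<\infty$, a fixed non-backtracking network attains all the optimal exponents, and adaptation does not improve them.

The results assume (A1), a fixed observation sequence and doubly stochastic interactions. The polynomial rates are sharp up to factors $N^{o(1)}$. We have not treated the boundary cases $R(1+)=\log d$ and $R_\infty=\log d$. We also do not know whether a fixed network can replace sorting in Theorem 5(i).

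## References

- M. Bolić, P. Djurić and S. Hong (2005). Resampling algorithms and architectures for distributed particle filters. *IEEE Trans. Signal Process.* 53.
- B. Bollobás (1980). A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. *European J. Combin.* 1.
- S. Bubeck, N. Cesa-Bianchi and G. Lugosi (2013). Bandits with heavy tail. *IEEE Trans. Inf. Theory* 59.
- P. Del Moral (2004). *Feynman–Kac Formulae.* Springer.
- P. Del Moral and E. Rio (2011). Concentration inequalities for mean field particle models. *Ann. Appl. Probab.* 21.
- J. Friedman (2008). A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.* 195.
- D. Fuk and S. Nagaev (1971). Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* 16.
- N. Gordon, D. Salmond and A. Smith (1993). Novel approach to nonlinear/non-Gaussian Bayesian state estimation. *IEE Proc. F* 140.
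- Y. Guivarc'h (1990). Sur une extension de la notion de loi semi-stable. *Ann. Inst. H. Poincaré Probab. Statist.* 26.
- M. Gürbüzbalaban, Y. Hu, U. Şimşekli, K. Yuan and L. Zhu (2022). Heavy-tail phenomenon in decentralized SGD. arXiv:2205.06689.
- K. Heine and N. Whiteley (2017). Fluctuations, stability and instability of a distributed particle filter with local exchange. *Stochastic Process. Appl.* 127. arXiv:1505.02390.
- K. Heine, N. Whiteley and A. T. Cemgil (2020). Parallelising particle filters with butterfly interactions. *Scand. J. Stat.* 47. arXiv:1812.01502.
- J.-P. Kahane and J. Peyrière (1976). Sur certaines martingales de Benoit Mandelbrot. *Adv. Math.* 22.
- H. Kesten (1973). Random difference equations and renewal theory for products of random matrices. *Acta Math.* 131.
- E. Lubetzky and Y. Peres (2016). Cutoff on all Ramanujan graphs. *Geom. Funct. Anal.* 26.
- C. McDiarmid (1989). On the method of bounded differences. *Surveys in Combinatorics.*
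- J. Míguez and M. Vázquez (2016). A proof of uniform convergence over time for a distributed particle filter. *Signal Process.* 122. arXiv:1504.01079.
- D. Sen and A. Thiery (2019). Particle filter efficiency under limited communication. arXiv:1904.09623.
- B. von Bahr and C.-G. Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36.
- N. Whiteley, A. Lee and K. Heine (2016). On the role of interaction in sequential Monte Carlo algorithms. *Bernoulli* 22.

# Appendix

## A Construction of the Networks

**Lemma 9.** *For every $d\ge2$, there is a tree-like expander of degree $d$ that contains a matrix of every large size $N$ divisible by $2(d+1)$.*

*Proof.* Consider a uniformly random $(d+1)$-regular graph on an even number of vertices tending to infinity. We use two known facts.

- For each $\gamma>0$, all nontrivial adjacency eigenvalues have modulus at most $2\sqrt d+\gamma$ with probability tending to one (Friedman, 2008).
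- For each $k$, the girth exceeds $2k$ with probability tending to a positive constant (Bollobás, 1980).

Fix $\gamma$ with $2\sqrt d+\gamma<d+1$. We obtain graphs of every large even order that satisfy the eigenvalue bound and whose girth tends to infinity.

Index the particles by directed edges. Set $\alpha^{(v,w),(u,v)}=1/d$ when $w\ne u$, and set all other entries to zero. This matrix is doubly stochastic. Two distinct paths of length $k$ between the same indices would produce a cycle of length at most $2k$. Hence (N2) holds.

By Lubetzky and Peres (2016, Proposition 3.1), $d\alpha$ is unitarily similar to a block-diagonal matrix. There is a scalar block $d$, which corresponds to the constant vector, and there are scalar blocks $\pm1$. Each nontrivial adjacency eigenvalue $\nu$ contributes a triangular $2\times2$ block. Its diagonal entries solve $z^2-\nu z+d=0$, and its off-diagonal entry has modulus at most $2d$. Since $|\nu|$ is bounded away from $d+1$, the moduli of these roots are at most $\lambda_0d$ for some fixed $\lambda_0<1$. Taking powers of the blocks gives (N1). ∎

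## B Technical Proofs

Let $\mathcal G_t$ be generated by the particles and matrices before time $t$. Then $p_t$ and $\mu_t^i$ are $\mathcal G_t$-measurable, and the $\zeta_t^i$ are independent given $\mathcal G_t$. Write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $\mathcal G_t$.

For $t\ge1$, both $\mu_t^i$ and $\pi_t$ are mixtures of the laws $K_t(x,\cdot)$. Doubly stochastic matrices contract every $\ell^s$ norm. Hence (A1) gives
$$b^{-1}\le g_t\le b,\qquad b^{-1}\pi_t\le\mu_t^i\le b\,\pi_t,\qquad\|p_{t+1}\|_s\le b\|p_t\|_s\quad(1\le s\le\infty).\tag{5}$$

Define $f^{(s)}_{m,m}=1$ and $f^{(s)}_{t,m}=g_t^sK_{t+1}f^{(s)}_{t+1,m}$ for $t<m$. Then $\pi_t(f^{(s)}_{t,m})=M_{t,m-t}(s)$. By (A1), any two values of $f^{(s)}_{t,m}$ have ratio at most $B:=b^{s+1}$. Therefore
$$B^{-1}M_{t,m-t}(s)\le f^{(s)}_{t,m}\le B\,M_{t,m-t}(s).\tag{6}$$
Our normalization gives $M_{n,k}(1)=1$, so $b^{-2}\le f^{(1)}_{t,m}\le b^2$.

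### B.1 Proof of Lemma 1

The Markov property and (6) give $M_{n,k+l}(s)\le B\,M_{n,k}(s)M_{n+k,l}(s)$. Thus $B\sup_nM_{n,k}(s)$ is submultiplicative in $k$. By Fekete's lemma, $h(s)$ exists and
$$B\sup_nM_{n,k}(s)\ge h(s)^k.\tag{7}$$

The function $\log h$ is finite and vanishes at $1$. It is convex, being a limit of suprema of convex functions. Hence $R$ is continuous and nondecreasing on $(1,\infty)$. If $1<\kappa<\infty$, the convex function $\log h(s)-(s-1)\log d$ is negative on $(1,\kappa)$ and zero at $\kappa$. It is therefore positive beyond $\kappa$. ∎

### B.2 Two Estimates for Arbitrary Networks

The first estimate uses the standard telescoping decomposition of the filtering error (Del Moral, 2004).

**Lemma 10.** *Let $r=1-b^{-2}$. Every filter of the form (1) satisfies*
$$\mathcal P_N(\varepsilon)\le2\sum_{j\ge0}\sup_t\mathbb E\exp\big(-c\,r^{-j}\varepsilon^2/\|p_t\|_2^2\big).$$

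*Proof.* Fix $n$ and $\varphi$, and put $\ell_t=f^{(1)}_{t,n}$. Define
$$\psi_n=\varphi,\qquad\psi_{t-1}=K_t(\ell_t\psi_t)/K_t\ell_t.$$
The Markov kernel $\tilde K(x,dy)=K_t(x,dy)\ell_t(y)/K_t\ell_t(x)$ satisfies $\tilde K(x,\cdot)\ge b^{-2}\tilde K(x',\cdot)$. Hence $\sup\psi_t-\inf\psi_t\le r^{n-t}$.

Let $a_t=\hat\pi_t(\ell_t\psi_t)/\hat\pi_t(\ell_t)$ and $a_{-1}=\pi_0(\ell_0\psi_0)=\pi_n(\varphi)$. Then $a_n=\hat\pi_n(\varphi)$, and
$$a_t-a_{t-1}=\hat\pi_t(\phi_t)/\hat\pi_t(\ell_t),\qquad\phi_t:=\ell_t(\psi_t-a_{t-1}).$$
The number $a_{t-1}$ is $\mathcal G_t$-measurable and is an average of $\psi_t$. So $|\phi_t|\le b^2r^{n-t}$. Since the columns of $\alpha_{t-1}$ sum to one,
$$\mathbb E_t\hat\pi_t(\phi_t)=\hat\pi_{t-1}(g_{t-1}K_t\phi_t)/\hat\pi_{t-1}(g_{t-1})=0.$$
The mean is also zero at $t=0$. Hoeffding's inequality now gives
$$\mathbb P_t(|a_t-a_{t-1}|>u)\le2\exp\big(-u^2/(2b^8r^{2(n-t)}\|p_t\|_2^2)\big).$$
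Take $u=(1-\sqrt r)r^{(n-t)/2}\varepsilon$ and sum over $t$. ∎

For a starting time $n$, define the unnormalized weights
$$y_n=p_n,\qquad y_{t+1}^i=\sum_j\alpha_t^{ij}y_t^jg_t(\zeta_t^j).$$
Then $p_t=y_t/\|y_t\|_1$ and $\|y_t\|_s\le b^{t-n}\|p_n\|_s$. Let $H_{n,k}=\{\|y_{n+k}\|_1<1/(2b)\}$ be the event of a large loss of mass.

**Lemma 11.** *For each $k\ge1$, there is $c_k>0$ such that every filter of the form (1) satisfies*
$$\mathbb P_n(H_{n,k})\le\exp(-c_k/\|p_n\|_\infty).$$

*Proof.* Put $\ell_t=f^{(1)}_{t,n+k}$ and $S_t=\sum_iy_t^i\ell_t(\zeta_t^i)$. By (1), $\mathbb E_{t+1}S_{t+1}=S_t$. Also $Z:=\|y_{n+k}\|_1=S_{n+k}$. Using (5), we obtain
$$\mathbb E_nZ=\sum_ip_n^i\mu_n^i(\ell_n)\in[b^{-1},b],\qquad Z-\mathbb E_nZ=\sum_{t=n}^{n+k-1}\sum_iy_t^i\big(\ell_t(\zeta_t^i)-\mu_t^i(\ell_t)\big).\tag{8}$$
Ordered by $(t,i)$, the summands are martingale differences. Each has a conditional range of length at most $b^2y_t^i$. The squares of these lengths sum to at most $kb^{2k+4}\|p_n\|_2^2$, and $\|p_n\|_2^2\le\|p_n\|_\infty$. Apply the Azuma–Hoeffding inequality with deviation $1/(2b)$. ∎

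### B.3 Proof of Theorem 2

We first show that, within a short window, either a weight becomes large or the likelihood is overestimated.

**Lemma 12.** *Suppose $R(s)>\log d$. There are $\eta\in(0,1]$ and $c,C>0$ with the following property. For each $N\ge2$, there is a set $I$ of at most $C\log N$ times such that, for every filter of degree $d$ and every $\tau>0$,*
$$\mathbb P\big(\exists t\in I:\ \|p_t\|_\infty>\tau\ \text{ or }\ \hat\pi_t(g_t)>1+\eta\big)\ge1-\exp(-cN^{1-s}\tau^{-s}).$$

*Proof.* **Choice of the window.** Since $d^{1-s}h(s)>1$, we can fix $\eta\in(0,1]$ such that $\theta:=d^{1-s}(1+\eta)^{-s-1}$ satisfies $\theta h(s)>1$. Let $k$ be the least integer with $(\theta h(s))^k\ge4B^2N^{s-1}$. Then $k\le C\log N$. By (7), there is $n_0$ with $M_{n_0,k}(s)\ge h(s)^k/(2B)$. Put $m=n_0+k$.

Choose $n\in[n_0,m]$ to maximize $F_t:=\theta^{m-t}M_{t,m-t}(s)$. Then $F_n\ge F_{n_0}\ge2BN^{s-1}>1=F_m$, so $n<m$. Let $I=\{n,\dots,m-1\}$, and define
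$$u_t=\frac{\theta^{m-t}f^{(s)}_{t,m}}{BF_n},\qquad n\le t\le m.$$
By (6) and the choice of $n$,
$$0<u_t\le1,\qquad u_n\ge B^{-2},\qquad u_m\le\tfrac12B^{-2}N^{1-s},\qquad u_t=\theta g_t^sK_{t+1}u_{t+1}\quad(t<m).\tag{9}$$

**Growth under any choice of matrix.** Let
$$\Lambda=\tfrac\eta2\tau^{-s},\qquad U_t=\Lambda\sum_i(p_t^i)^su_t(\zeta_t^i),\qquad\bar U_t=\mathbb E_tU_t.$$
We have $p_{t+1}^i\ge\alpha_t^{ij}x_t^j$. The degree constraint and Jensen's inequality give $\sum_i(\alpha_t^{ij})^s\ge d^{1-s}$. Therefore
$$\bar U_{t+1}=\Lambda\sum_{i,j}(p_{t+1}^i)^{s-1}\alpha_t^{ij}x_t^j\,K_{t+1}u_{t+1}(\zeta_t^j)\ge\Lambda d^{1-s}\sum_j(x_t^j)^s\,K_{t+1}u_{t+1}(\zeta_t^j).$$
By (9) and the definition of $\theta$,
$$\bar U_{t+1}\ge(1+\eta)U_t\qquad\text{on }\{\hat\pi_t(g_t)\le1+\eta\}.\tag{10}$$

**The supermartingale.** On the $\mathcal G_t$-measurable event $\{\|p_t\|_\infty\le\tau\}$, the variable $U_t$ is a sum of conditionally independent terms in $[0,\eta/2]$. For $z$ in this interval, $(1+\eta)z\le\eta$, so
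$$e^{-(1+\eta)z}\le\frac1{1+(1+\eta)z}\le1-z.$$
On that event, it follows that
$$\mathbb E_te^{-(1+\eta)U_t}\le e^{-\bar U_t}.\tag{11}$$

Let $E_t\in\mathcal G_t$ be the event that $\|p_l\|_\infty\le\tau$ and $\hat\pi_l(g_l)\le1+\eta$ for all $n\le l<t$. By (10) and (11), $\mathbb E[e^{-\bar U_t}\mathbf 1_{E_t}]$ is nonincreasing for $n\le t\le m$.

Put $w=\frac12\Lambda B^{-2}N^{1-s}$. Since $N^{1-s}\le\|p_t\|_s^s\le1$, (9) gives $\bar U_n\ge2w$ and $\bar U_m\le w$. Hence $e^{-w}\mathbb P(E_m)\le e^{-2w}$, which proves the lemma. ∎

To prove the theorem, take $\varepsilon\le\varepsilon_0:=\eta/b$ and $\tau=2\varepsilon$. The test function $g_t/b$ gives
$$\mathbb P(\hat\pi_t(g_t)>1+\eta)\le\mathcal P_N(\varepsilon).$$

Suppose next that $p_t^i>2\varepsilon$, where $i$ is the least such index. Condition on $\mathcal G_t$ and on all other particles at time $t$. Then $\hat\pi_t(A_t)$ takes two values that differ by more than $2\varepsilon$. By (A2) and (5), each has probability at least $\sigma/b$. One of them is farther than $\varepsilon$ from $\pi_t(A_t)$. Thus
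$$\mathbb P(\|p_t\|_\infty>2\varepsilon)\le(b/\sigma)\,\mathcal P_N(\varepsilon).$$

Lemma 12 and a union bound give
$$C(\log N)\,\mathcal P_N(\varepsilon)\ge1-\exp\big(-cN^{1-s}(2\varepsilon)^{-s}\big).$$
Since $1-e^{-z}\ge\frac12\min(1,z)$, the theorem follows. ∎

### B.4 Proof of Theorem 3

We may assume that $N$ is large. The remaining sizes are covered by increasing $C$, since $\|p_n\|_s\le1$ and $\mathcal P_N(\varepsilon)=0$ for $\varepsilon\ge1$.

Generate each $\zeta_t^i$ from $\mu_t^i$ using its own independent uniform variable $\omega_t^i$. Given $\mathcal G_n$, the pair $(y_t^i,\zeta_t^i)$ depends only on the variables
$$\{\omega_l^j:\ n\le l\le t,\ (\alpha^{t-l})^{ij}>0\}.\tag{12}$$

**Lemma 13.** *If $R(s)<\log d$, there are $C_1$ and $\rho<1$ such that, for each $k$, all $N\ge N_k$ and all $n$,*
$$\mathbb E_n\|y_{n+k}\|_s^s\le C_1\big(\rho^k\|p_n\|_s^s+N^{1-s}\big).$$
*The constants $C_1$ and $\rho$ do not depend on $k$.*

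*Proof.* Take $N$ so large that (N2) holds for all lengths up to $k$. Fix $n\le t<n+k$ and put $z_j=y_t^jg_t(\zeta_t^j)$. Write $j\to i$ when $\alpha^{ij}>0$. If $j\to i$ and $l\to i$ with $j\ne l$, then the sets (12) for $j$ and $l$ are disjoint. So $z_j$ and $z_l$ are independent given $\mathcal G_n$.

Iterating (1) gives
$$\mathbb E_ny_t^j=\sum_l(\alpha^{t-n})^{jl}p_n^l\,\mu_n^l(f^{(1)}_{n,t}).$$
By (5), it follows that $\mathbb E_nz_j\le b^2(\alpha^{t-n}p_n)^j$.

For a positive bounded function $f$, let $V_t(f)=\mathbb E_n\sum_i(y_t^i)^sf(\zeta_t^i)$. With $K=K_{t+1}$,
$$V_{t+1}(f)=d^{-s}\sum_i\sum_{j\to i}\mathbb E_n\Big[z_j\Big(\sum_{l\to i}z_l\Big)^{s-1}Kf(\zeta_t^j)\Big].$$
For any $\eta>0$,
$$\Big(\sum_{l\to i}z_l\Big)^{s-1}\le(1+\eta)z_j^{s-1}+C_\eta\sum_{l\to i,\ l\ne j}z_l^{s-1}.$$
For a cross term, we use independence, Young's inequality, and $\sup Kf\le b\inf Kf$. For any $\eta'>0$, these give
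$$\begin{aligned}\mathbb E_n[z_jz_l^{s-1}Kf(\zeta_t^j)]&\le\|Kf\|_\infty\,\mathbb E_nz_j\,\mathbb E_nz_l^{s-1}\\&\le b\eta'\,\mathbb E_n[z_l^sKf(\zeta_t^l)]+C_{\eta'}\|f\|_\infty(\mathbb E_nz_j)^s.\end{aligned}$$
Every index has $d$ predecessors and $d$ successors. Choosing $\eta'$ small in terms of $\eta$, we obtain
$$V_{t+1}(f)\le\vartheta\,V_t(g_t^sKf)+C\|f\|_\infty\|\alpha^{t-n}p_n\|_s^s,\qquad\vartheta:=(1+2\eta)d^{1-s}.\tag{13}$$

Fix $\eta$ and $\rho_0$ with $\vartheta h(s)<\rho_0<1$. By (6) and the definition of $h$, we have $\vartheta^{m-t}\|f^{(s)}_{t,m}\|_\infty\le C\rho_0^{m-t}$ for all $t\le m$. Iterating (13) with $f=f^{(s)}_{t+1,n+k}$ gives
$$\mathbb E_n\|y_{n+k}\|_s^s\le C\sum_{l=0}^k\rho_0^{k-l}\|\alpha^lp_n\|_s^s.$$

The matrix $\alpha^l-J$ has norm at most $2$ on $\ell^1$ and on $\ell^\infty$. By (N1) and Riesz–Thorin interpolation, its norm on $\ell^s$ decays geometrically. Hence $\|\alpha^lp_n\|_s^s\le C(\lambda_1^l\|p_n\|_s^s+N^{1-s})$ for some $\lambda_1<1$. The lemma follows with any $\rho\in(\max(\rho_0,\lambda_1),1)$. ∎

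**Lemma 14.** *There is $c_0\in(0,1]$ such that, for each $k$, all large $N$ and all $n$, we have $\mathbb P_n(H_{n,k}^c)\ge c_0$.*

*Proof.* Let $u=\min(s,2)$. Then $R(u)<\log d$, so Lemma 13 applies at order $u$. For martingale differences $\xi_i$ and $1\le u\le2$, von Bahr and Esseen (1965) proved $\mathbb E|\sum\xi_i|^u\le2\sum\mathbb E|\xi_i|^u$. Applied to (8), this gives
$$\mathbb E_n|Z-\mathbb E_nZ|^u\le C\sum_{l<k}(\rho^l+N^{1-u}).$$
Once $N^{u-1}\ge k$, we obtain $(\mathbb E_nZ^u)^{1/u}\le C_2$, where $C_2$ does not depend on $k$. Hölder's inequality gives
$$b^{-1}\le\mathbb E_nZ\le(2b)^{-1}+C_2\,\mathbb P_n(H_{n,k}^c)^{1-1/u}.$$
This proves the claim. ∎

**Proof of (2).** Let $v_n=\|p_n\|_s^s$. Choose $L\ge1$ with $(2b)^sC_1\rho^L\le1/4$. Outside $H_{n,L}$, we have $v_{n+L}\le(2b)^s\|y_{n+L}\|_s^s$. On $H_{n,L}$, (5) gives $v_{n+L}\le b^{sL}v_n$. Since $\|p_n\|_\infty\le v_n^{1/s}$, Lemmas 11 and 13 yield
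$$\mathbb E_nv_{n+L}\le\Big(\tfrac14+b^{sL}e^{-c_Lv_n^{-1/s}}\Big)v_n+CN^{1-s}.$$
Fix $\delta\in(0,1]$ so that the factor in parentheses is at most $1/2$ whenever $v_n\le\delta$. Put $w_n=\min(v_n,\delta)$. Then
$$\mathbb E_nw_{n+L}\le\begin{cases}w_n/2+CN^{1-s}&\text{if }v_n\le\delta,\\ w_n&\text{if }v_n>\delta.\end{cases}\tag{14}$$

Choose a multiple $L'$ of $L$ with $2C_1(2b)^s\rho^{L'}\le c_0\delta/4$. Take $N$ so large that also $N^{1-s}\le\rho^{L'}$. Lemma 13 and Markov's inequality give
$$\mathbb P_n\big((2b)^s\|y_{n+L'}\|_s^s>\delta/2\big)\le c_0/2.$$
With Lemma 14, this shows $\mathbb P_n(v_{n+L'}\le\delta/2)\ge c_0/2$. Hence $\mathbb E_nw_{n+L'}\le(1-c_0/4)\delta$.

Use this bound when $v_n>\delta$, and iterate (14) when $v_n\le\delta$. In both cases,
$$\mathbb E_nw_{n+L'}\le(1-c_0/4)w_n+CN^{1-s}.$$
For $n<L'$, (5) gives $w_n\le b^{sL'}N^{1-s}$. Therefore $\sup_n\mathbb Ew_n\le CN^{1-s}$. Since $v_n\le1$, we have $v_n\le w_n/\delta$, and (2) follows. ∎

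**Lemma 15.** *There are random variables $\Xi_n\ge0$ such that $\|p_n\|_2\le CN^{-1/2}+\Xi_n$ and $\sup_n\mathbb E\,\Xi_n^s\le CN^{1-s}$.*

*Proof.* If $s\le2$, take $\Xi_n=\|p_n\|_s$ and use (2).

Suppose $s>2$. Apply Lemma 13 at order $2$, and choose $L\ge1$ such that $Y:=\|y_{n+L}\|_2^2$ satisfies
$$\mathbb E_nY\le\|p_n\|_2^2/(32b^2)+C/N.$$

Put $a=\alpha^Lp_n$, so that $0\le y_{n+L}^i\le b^La^i$. Given $\mathcal G_n$, the variable $Y$ is a function of the $\omega_t^j$ with $n\le t<n+L$. By (12), changing $\omega_t^j$ affects only the coordinates in
$$D_{t,j}=\{i:(\alpha^{n+L-t})^{ij}>0\}.$$
It therefore changes $Y$ by at most $\Delta_{t,j}=b^{2L}\sum_{i\in D_{t,j}}(a^i)^2$. Each set $D_{t,j}$ has at most $d^L$ elements, and each $i$ lies in at most $Ld^L$ of these sets. By Cauchy–Schwarz,
$$\sum_{t,j}\Delta_{t,j}^2\le C\|a\|_4^4\le C\|p_n\|_\infty^2\|p_n\|_2^2.$$

McDiarmid's inequality (1989) gives $\mathbb P_n(Y-\mathbb E_nY>u)\le\exp(-2u^2/\sum\Delta_{t,j}^2)$. Consequently,
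$$G:=\frac{(Y-\mathbb E_nY)_+}{\|p_n\|_\infty\|p_n\|_2}\qquad\text{satisfies}\qquad\mathbb E_nG^s\le C.$$
By the arithmetic-geometric mean inequality,
$$Y\le\|p_n\|_2^2/(16b^2)+C/N+8b^2\|p_n\|_\infty^2G^2.$$

Outside $H_{n,L}$, we have $\|p_{n+L}\|_2\le2b\sqrt Y$. On that event, we have $\|p_{n+L}\|_2\le1$. Thus
$$\|p_{n+L}\|_2\le\tfrac12\|p_n\|_2+CN^{-1/2}+\Theta_n,\qquad\Theta_n:=6b^2\|p_n\|_\infty G+\mathbf 1_{H_{n,L}}.\tag{15}$$
Lemma 11 gives $\mathbb P_n(H_{n,L})\le C\|p_n\|_\infty^s$. By (2), $\mathbb E\Theta_n^s\le C\,\mathbb E\|p_n\|_\infty^s\le CN^{1-s}$.

Iterate (15), using $\|p_n\|_2\le b^LN^{-1/2}$ for $n<L$. The first claim holds with $\Xi_n=\sum_{1\le j\le n/L}2^{1-j}\Theta_{n-jL}$. The second follows from Minkowski's inequality. ∎

**Proof of (3).** The bound is trivial when $N\varepsilon^2<1$, so assume $N\varepsilon^2\ge1$. For $z>0$, Lemma 15 gives
$$\mathbb Ee^{-z/\|p_t\|_2^2}\le e^{-cNz}+\mathbb Ee^{-z/(4\Xi_t^2)}\le e^{-cNz}+CN^{1-s}z^{-s/2}.$$
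Insert $z=c\,r^{-j}\varepsilon^2$ in Lemma 10 and sum over $j$. The two series are at most $Ce^{-cN\varepsilon^2}$ and $CN^{1-s}\varepsilon^{-s}$, respectively. ∎

### B.5 Proofs of the Results in Section 4

**Proof of Corollary 4.** For (i), let $s\downarrow\kappa$ in Theorem 2 and $s\uparrow\kappa$ in Theorem 3. Lemma 1 shows that their hypotheses hold. The Gaussian term is negligible because $a<1/2$.

For (ii), integrate (3) against $q\varepsilon^{q-1}d\varepsilon$ on $[0,1]$, bounding probabilities by one where needed. For $1<s<\kappa$ with $s\ne q$, this gives
$$\mathcal E_N(q)\le CN^{-1/2}+CN^{-(s-1)/\max(q,s)}.$$
Let $s\uparrow\kappa$.

Conversely, $\mathcal E_N(q)^q\ge\varepsilon^q\mathcal P_N(\varepsilon)$. For $s>\kappa$, apply Theorem 2 with $\varepsilon=\varepsilon_0$ and with $\varepsilon=\varepsilon_0N^{1/s-1}$. This gives
$$\mathcal E_N(q)\ge N^{-(s-1)/\max(q,s)-o(1)}.$$
Let $s\downarrow\kappa$. Finally, $N\hat\pi_0(A_0)$ is a nondegenerate binomial variable, so $\mathcal E_N(q)\ge cN^{-1/2}$. ∎

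**Proof of Theorem 5.** (i) Split the sorted list into $d$ consecutive blocks of length $N/d$. Each group receives one entry from each block. Every entry outside the first block is at most the average of the preceding block. Hence
$$\|\alpha_tx_t\|_\infty\le\|x_t\|_\infty/d+\|x_t\|_1/N.$$
Applying this to the unnormalized weights and iterating, we get
$$\|y_{n+L}\|_\infty\le\|p_n\|_\infty\prod_{t=n}^{n+L-1}\frac{\|g_t\|_\infty}d+\frac{Lb^L}N.$$
Since $\log d>R_\infty$, we can fix $L$ so that the product is at most $1/(8b)$ for all $n$. With $C_3=4Lb^{L+1}$,
$$\|p_{n+L}\|_\infty\le\max\{\|p_n\|_\infty/2,\ C_3/N\}\qquad\text{outside }H_{n,L}.\tag{16}$$

Call time $n$ *balanced* if $\|p_n\|_\infty\le C_3/N$. Let $\beta_n$ be the probability that it is not balanced. Put $T=\lceil\log_2N\rceil$ and $e_N=\exp(-c_LN/C_3)$. Say that the block of $L$ steps starting at $n$ *fails* if $H_{n,L}$ occurs.

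By (16) and Lemma 11, from any state the next $T$ blocks all avoid failure with probability at least
$$(1-e_N)^T\prod_{l\ge0}\big(1-e^{-c_L2^l}\big).$$
For large $N$, this is at least a constant $c_1>0$. If none of these blocks fails, the final time is balanced. From a balanced time, some block among the next $T$ fails with probability at most $Te_N$. Therefore
$$\beta_{n+TL}\le(1-c_1)\beta_n+Te_N.$$
All times $n<L$ are balanced by (5), so $\beta_n\le Te_N$ for $n<TL$. It follows that $\sup_n\beta_n\le Te_N/c_1\le Ce^{-cN}$.

Since $\|p_t\|_2^2\le\|p_t\|_\infty\le1$, Lemma 10 gives
$$\mathcal P_N(\varepsilon)\le2\sum_{j\ge0}\Big(e^{-cr^{-j}N\varepsilon^2}+Ce^{-cN}e^{-cr^{-j}\varepsilon^2}\Big).$$
For $N^{-1/2}\le\varepsilon\le1$, the right side is at most $Ce^{-cN\varepsilon^2}+CNe^{-cN}$. This has the required form after changing the constants. Other values of $\varepsilon$, and bounded $N$, are trivial.

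(ii) Choose $\eta>0$ with $R_\infty+\log(1-\eta)>\log d$, and let $\sigma_\eta$ be the infimum in (A3). Restrict the expectation defining $M_{n,k}(s)$ to paths with $g_t(X_t)\ge(1-\eta)\|g_t\|_\infty$ at every step. Since $K_t(x,\cdot)\ge\pi_t/b$, we obtain
$$\log h(s)\ge\log(\sigma_\eta/b)+s\big(R_\infty+\log(1-\eta)\big).$$
Hence $R(s)>\log d$ for large $s$, and Theorem 2 applies. ∎

**Proof of Proposition 6.** Fix $l$ with $\cos(\pi/(l+1))\ge1-\eta$. For a particle at a node $z\in\{1,\dots,l\}^D$, set
$$v^i=\prod_{j=1}^D\sin\frac{\pi z_j}{l+1}.$$
Set $v^i=0$ for all other particles. The support $S$ of $v$ has $m_0l^D$ elements. On large tori, $\alpha^Tv\ge(1-\eta)v$ entrywise.

Let $\gamma=(1-\eta)(1+4\eta)/(1+\eta)$, which exceeds one. Let $k$ be the least integer with $\gamma^k>N$. Consider the event that $g_t(\zeta_t^i)\ge1+4\eta$ for all $i\in S$ and $t<k$. By (5), it has probability at least $c^{|S|k}\ge N^{-C}$.

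On this event, $\langle v,p_{t+1}\rangle\ge\gamma\langle v,p_t\rangle$ whenever $t<k$ and $\hat\pi_t(g_t)\le1+\eta$. But $\langle v,p_0\rangle\ge\|v\|_\infty/N$ and $\langle v,p_k\rangle\le\|v\|_\infty$. So $\hat\pi_t(g_t)>1+\eta$ for some $t<k$. A union bound gives $k\,\mathcal P_N(\eta/b)\ge N^{-C}$, and $k=O(\log N)$. ∎

**Proof of Corollary 7.** By (3), for large enough $C$, each filter exceeds the stated error with probability at most $1/4$. The median exceeds it only if at least half of the filters do. For $k$ independent filters, Hoeffding's inequality bounds this probability by $e^{-k/8}$. ∎

**Proof of Corollary 8.** If $\kappa>4$, take $4<s<\kappa$. By (2) and Jensen's inequality, $\mathbb E\|p_n\|_\infty^4\le CN^{-4+4/s}$. This is (4) with $q=4$ and $\beta=4/s$.

Now suppose that $1<\kappa\le4$ and that (4) holds. Since $q/\kappa\ge1>\beta$, there is $s>\kappa$ with $q/s>\beta$. Put $\tau=N^{1/s-1}$. Markov's inequality gives
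$$\mathbb P(\|p_t\|_\infty>\tau)\le CN^{\beta-q/s}.$$
Let $\eta$ be as in Lemma 12. Lemma 10, with $e^{-z}\le1/z$ and $\|p_t\|_2^2\le\|p_t\|_\infty$, gives
$$\mathbb P(\hat\pi_t(g_t)>1+\eta)\le C\sup_n\mathbb E\|p_n\|_\infty\le CN^{-3/4}.$$
Summed over $O(\log N)$ times, both bounds tend to zero. Lemma 12 bounds the probability of the union below by $1-e^{-c}$, a contradiction. ∎
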